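# Interpolation and additivity for sandwiched Rényi distances to convex sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bluhm, Capel, Gondolf and Möbus attached a family of weighted Schatten norms to every compact convex set $\mathcal C$ of finite-dimensional quantum states containing a positive definite state. These norms imitate interpolation norms, and we determine when they really are such. They form an isometric complex interpolation scale if and only if the states in $\mathcal C$ commute. The variant with independent left and right weights, which has the same values on positive operators, does so if and only if $\mathcal C$ is, up to a fixed commuting factor, a unitarily invariant subset of a $*$-subalgebra. For each order $\alpha\in(1/2,\infty)$, this second condition is also equivalent to additivity of the sandwiched Rényi distance to $\mathcal C$ on all tensor powers, with convex hulls of products as the multi-copy sets. This yields a characterization of weak additivity in convex resource theories that are closed under tensor products and have a positive definite free state. Finally, for each of these orders, including the relative entropy, Lebesgue-almost every entangled state and almost every multi-qubit magic state violates additivity already on two copies.

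## 1 Introduction

Many quantities in quantum information theory measure how far a state is from a set of states. Examples are conditional entropies and the relative entropies of coherence, entanglement and magic. Their sandwiched Rényi versions are, up to signs and constants,

$$
\widetilde D_{\alpha,\mathcal C}(\rho)=\inf_{\sigma\in\mathcal C}\widetilde D_\alpha(\rho\|\sigma),\qquad
\widetilde D_\alpha(\rho\|\sigma)=\frac1{\alpha-1}\log\operatorname{tr}\big[(\sigma^{\frac{1-\alpha}{2\alpha}}\rho\,\sigma^{\frac{1-\alpha}{2\alpha}})^\alpha\big],
$$

where $\alpha=1$ stands for the Umegaki relative entropy. We call a set $\mathcal C$ of states on a finite-dimensional space *admissible* if it is compact and convex and contains a positive definite state.

Bluhm, Capel, Gondolf and Möbus [1] proved continuity bounds for $\widetilde D_{\alpha,\mathcal C}$ for every admissible set. One of their tools is the family of norms

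$$
\|X\|_{\mathcal C,p,q}=\sup_{c\in\mathcal C,\ c>0}\|c^{s/2}Xc^{s/2}\|_p,\qquad s=\tfrac1p-\tfrac1q,\quad 1\le p\le q\le\infty. \tag{1}
$$

It is modelled on the norms of Pisier [2] and of Junge and Parcet [3], which Beigi and Goodarzi applied to entropies in [4]. There, the two weights vary independently in a subalgebra, and the norms form a complex interpolation scale. The proofs in [1] avoid interpolation, which raises the question of whether that structure is still present. For which convex sets are these norms interpolation norms?

The answer also decides an additivity question that has mostly been studied one set or one state at a time. Additivity holds for coherence [5] and for the generalized Rényi mutual information [6]. For entanglement it holds on special classes of states [7, 8] and fails on others [8, 9], and the related Rains bound is non-additive on some two-qubit states [10]. For the geometric measure, non-additivity is typical among pure states of many parties [11]. For magic, a single-qubit violation was found numerically in [12], and non-additivity is analysed further in [13].

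The closest general result is due to Beigi, Rubboli and Tomamichel [14]. They consider families of sets which, together with their polars, are closed under tensor products, as in [15]. They show that the relative entropy distance is additive on all powers of a given state $\rho$ exactly when its optimizer $\sigma$ satisfies

$$
\operatorname{tr}\big[\tau\,\sigma^{-\frac12-it}\rho\,\sigma^{-\frac12+it}\big]\le1\qquad\text{for all }\tau\in\mathcal C,\ t\in\mathbb R, \tag{2}
$$

and they extend this criterion to Rényi divergences. We use their tensor-power argument, together with the idea of [7, 16] to parametrize states by their optimizers and normal vectors. Our contribution is to classify the sets on which every state passes the test, and to show that two copies generically detect failure for a large class of sets.

Section 2 states the results and Section 3 fixes notation. The classification is proved in Section 4. Section 5 treats resource theories and generic non-additivity, and Section 6 discusses what remains open.

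## 2 Main results

Besides (1), we consider the version with independent left and right weights,

$$
\|X\|^{\rm lr}_{\mathcal C,p,q}=\sup_{a,b\in\mathcal C,\ a,b>0}\|a^{s/2}Xb^{s/2}\|_p .
$$

By Hölder's inequality, the two norms agree on $X\ge0$. We write $\mathcal C\boxtimes\mathcal D=\operatorname{conv}\{\tau\otimes\eta:\tau\in\mathcal C,\eta\in\mathcal D\}$, and $\mathcal C^{(n)}$ for the $n$-fold product of $\mathcal C$ with itself.

**Definition 2.1 (Spectral set).** An admissible set $\mathcal C$ is *spectral* if there are a unital $*$-subalgebra $\mathcal A\subseteq\mathcal B(\mathcal H)$ and a positive definite $\gamma$ commuting with $\mathcal A$ such that

$$
\mathcal C\subseteq\gamma\mathcal A\qquad\text{and}\qquad u\,\mathcal C\,u^*=\mathcal C\quad\text{for all unitaries }u\in\mathcal A .
$$

Concretely, the elements of $\mathcal C$ have the Koashi–Imoto form $\bigoplus_k a_k\otimes\gamma_k$ with fixed $\gamma_k$ (cf. [17]), and membership in $\mathcal C$ depends only on the eigenvalues of the blocks $a_k$.

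**Theorem A (Classification).** *Let $\mathcal C$ be admissible and fix $\alpha\in(1/2,\infty)$. The following are equivalent.*

1. *$\mathcal C$ is spectral.*
2. *$\sigma^{it}\mathcal C\sigma^{-it}=\mathcal C$ for all positive definite $\sigma\in\mathcal C$ and all $t\in\mathbb R$.*
3. *The norms $\|\cdot\|^{\rm lr}_{\mathcal C,p,q}$ form an isometric complex interpolation scale.*
4. *$\widetilde D_{\alpha,\mathcal C^{(n)}}(\rho^{\otimes n})=n\widetilde D_{\alpha,\mathcal C}(\rho)$ for all states $\rho$ and all $n$.*
5. *$\widetilde D_{\alpha,\mathcal C\boxtimes\mathcal D}(\rho\otimes\rho')=\widetilde D_{\alpha,\mathcal C}(\rho)+\widetilde D_{\alpha,\mathcal D}(\rho')$ for all admissible $\mathcal D$ and all states $\rho,\rho'$.*

*Moreover, the norms $\|\cdot\|_{\mathcal C,p,q}$ form an isometric complex interpolation scale if and only if the elements of $\mathcal C$ commute.*

The table lists some examples, with all systems of dimension at least two.

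| Set $\mathcal C$ | Norms (1) interpolate | Conditions 1–5 |
|---|---|---|
| One positive definite state; the diagonal states | yes | yes |
| All $\tau_A\otimes\sigma_B$ with $\tau_A>0$ fixed | no | yes |
| States of entropy at least $S$, where $S<\log d$ | no | yes |
| Real states | no | no |
| Separable states; PPT states; stabilizer mixtures | no | no |

In a resource theory, the $n$-copy free set may be larger than $\mathcal C^{(n)}$. Exactly one further condition is then needed. It involves the support function $h_{\mathcal C}(M)=\max_{\tau\in\mathcal C}\operatorname{tr}[M\tau]$.

**Theorem B (Weakly additive resource theories).** *Let $\mathcal F_n\subseteq\mathcal S(\mathcal H^{\otimes n})$ be admissible sets with $\mathcal F_m\boxtimes\mathcal F_n\subseteq\mathcal F_{m+n}$, and fix $\alpha\in(1/2,\infty)$. Then*

$$
\widetilde D_{\alpha,\mathcal F_n}(\rho^{\otimes n})=n\widetilde D_{\alpha,\mathcal F_1}(\rho)\qquad\text{for all }\rho\in\mathcal S(\mathcal H)\text{ and all }n
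$$

*if and only if $\mathcal F_1$ is spectral and $h_{\mathcal F_n}(M^{\otimes n})=h_{\mathcal F_1}(M)^n$ for all $M\ge0$ and all $n$. In particular, this property does not depend on $\alpha\in(1/2,\infty)$.*

The last result shows that violations can be typical.

**Theorem C (Generic violation on two copies).** *Let $\mathcal C$ be the convex hull of a compact set of pure states, with the maximally mixed state in its interior. Fix $\alpha\in(1/2,\infty)$. Then*

$$
\widetilde D_{\alpha,\mathcal C^{(2)}}(\rho\otimes\rho)<2\widetilde D_{\alpha,\mathcal C}(\rho) \tag{3}
$$

*holds on an open dense subset of $\mathcal S(\mathcal H)\setminus\mathcal C$. If $\mathcal C$ is semialgebraic, (3) holds for almost every state $\rho\notin\mathcal C$.*

Interior and Lebesgue measure refer to the affine space $\mathbb H$ of Hermitian operators of trace one. Theorem C applies to separable states in all dimensions and to stabilizer mixtures on any number of qubits (Corollary 5.1).

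## 3 Preliminaries

### 3.1 Notation and basic concepts

Throughout, $d=\dim\mathcal H<\infty$, $\mathcal S(\mathcal H)$ is the set of states, and $\mathcal C$ is admissible. Its positive definite elements form a dense subset $\mathcal C_+$. The *normal cone* at $\sigma\in\mathcal C$ is

$$
\mathcal N_\sigma=\{N=N^*:\ \operatorname{tr}[N\sigma]=0\text{ and }\operatorname{tr}[N\tau]\le0\text{ for all }\tau\in\mathcal C\}.
$$

Given $\sigma>0$ with spectral decomposition $\sum_\mu\mu P_\mu$, the component of an operator $Z$ at *frequency* $x\in\mathbb R$ is

$$
Z_x=\sum_{\log(\mu/\nu)=x}P_\mu ZP_\nu,\qquad\text{so that}\qquad \sigma^zZ\sigma^{-z}=\sum_xe^{zx}Z_x .
$$

We call $Z$ *homogeneous* if $Z=Z_x$ for some $x$. Frequencies add under multiplication. If $B$ commutes with $\sigma$, then $\operatorname{tr}[BZ_x]=0$ for $x\ne0$.

For two norms $\|\cdot\|_{(0)},\|\cdot\|_{(1)}$ on $\mathcal B(\mathcal H)$ and $\theta\in(0,1)$, the interpolation norm is

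$$
\|X\|_{[\theta]}=\inf_F\ \max_{j=0,1}\ \sup_{y\in\mathbb R}\|F(j+iy)\|_{(j)} .
$$

Here $F$ is bounded and continuous on $0\le\operatorname{Re}z\le1$, analytic inside, and satisfies $F(\theta)=X$. A family of norms indexed by $(p,q)$ is an *isometric complex interpolation scale* if interpolating any two members gives exactly the member with

$$
(\tfrac1p,\tfrac1q)=(1-\theta)(\tfrac1{p_0},\tfrac1{q_0})+\theta(\tfrac1{p_1},\tfrac1{q_1}).
$$

We use the classical fact that the Schatten norms, which are the case $p=q$, have this property.

### 3.2 Divergences and norms as one functional

We allow parameters $(s,p)$ of three kinds: $0<s\le1$ with $0<p\le1/s$; $-1<s<0$ with $1\le p<\infty$; and $(s,p)=(0,1)$. For $X,\sigma>0$ set

$$
G(X|\sigma)=\begin{cases}\|\sigma^{s/2}X\sigma^{s/2}\|_p^{1/s},&s\ne0,\\ \exp(\operatorname{tr}[X\log\sigma]/\operatorname{tr}X),&s=0,\end{cases}
\qquad G_{\mathcal C}(X)=\sup_{\sigma\in\mathcal C_+}G(X|\sigma).
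$$

The function $G$ is multiplicative under tensor products. For $s=\frac1p-\frac1q>0$ we have $\|X\|_{\mathcal C,p,q}=G_{\mathcal C}(X)^s$. For $(s,p)=(\frac{1-\alpha}\alpha,\alpha)$ and $\rho>0$ we have

$$
\widetilde D_\alpha(\rho\|\sigma)=-\log G(\rho|\sigma), \tag{4}
$$

except that at $\alpha=1$ the additive term $\operatorname{tr}[\rho\log\rho]$ must be added on the right. The range $\alpha\in(1/2,\infty)$ corresponds to $|s|<1$.

The map $\sigma\mapsto\operatorname{tr}[(X^{1/2}\sigma^sX^{1/2})^p]$ is concave for $s>0$ and convex for $s<0$. For $s>0$ and $p\ge1$ this is proved in [18]. The other cases follow from operator concavity or convexity of $\sigma\mapsto\sigma^s$. For $s=0$, the function $\log G(X|\cdot)$ is concave. So in every case $G(X|\cdot)$ is positive, homogeneous of degree one, and has convex superlevel sets. It is therefore concave.

We use two more known facts, both for $\alpha\in(1/2,\infty)$ and admissible $\mathcal C$.

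- **(F1)** $\widetilde D_{\alpha,\mathcal C}$ is continuous on $\mathcal S(\mathcal H)$ [1].
- **(F2)** For $\rho>0$, the infimum defining $\widetilde D_{\alpha,\mathcal C}(\rho)$ is attained in $\mathcal C_+$ [8, Lemma 3 and Appendix A].

By (F1), additivity only has to be proved for positive definite states.

## 4 Technical tools and main theorems

### 4.1 First-order conditions

Define

$$
k_s(x)=\frac{\sinh(sx/2)}{s\sinh(x/2)}=\int_{\mathbb R}e^{itx}\,d\beta_s(t),\qquad d\beta_s(t)=\frac{\sin(\pi s)\,dt}{s(\cosh2\pi t+\cos\pi s)},
$$

with the limiting values at $s=0$ and $x=0$, and with $\beta_1=\delta_0$. This standard Fourier pair comes from the Poisson kernel of the strip (cf. [14, 19]). For $|s|<1$, the probability measure $\beta_s$ has full support, and $0<k_s(x)<1$ for $x\neq0$.

For $X,\sigma>0$ and $\tau\ge0$ put

$$
\omega=\frac{(\sigma^{s/2}X\sigma^{s/2})^p}{\operatorname{tr}[(\sigma^{s/2}X\sigma^{s/2})^p]},\qquad R=\sigma^{-1/2}\omega\sigma^{-1/2},\qquad f_\tau(t)=\operatorname{tr}[R\,\sigma^{it}\tau\sigma^{-it}]\ge0 .
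$$

Let $K(Z)=\sum_xk_s(x)Z_x$. This map is invertible, fixes $\mathbb 1$ and $\sigma$, and is symmetric for the trace pairing. Hence

$$
f_\tau(t)=\sum_xe^{itx}\operatorname{tr}[R\tau_x],\qquad \operatorname{tr}[K(R)\tau_x]=k_s(x)\operatorname{tr}[R\tau_x],\qquad \operatorname{tr}[K(R)\tau]=\int f_\tau\,d\beta_s. \tag{5}
$$

Under tensor products, the operators $R$ tensorize and the functions $f$ multiply. Every $R>0$ with $\operatorname{tr}[R\sigma]=1$ occurs, namely for the positive multiples of

$$
X=\sigma^{-s/2}(\sigma^{1/2}R\sigma^{1/2})^{1/p}\sigma^{-s/2}. \tag{6}
$$

The next lemma is a form of the optimality conditions in [8, 14].

**Lemma 4.1 (Tangent inequality).** *The gradient of $\log G(X|\cdot)$ at $\sigma$ is $K(R)$, and for all $\tau>0$,*

$$
G(X|\tau)\le G(X|\sigma)\int f_\tau\,d\beta_s. \tag{7}
$$

*Consequently, $\sigma\in\mathcal C_+$ attains $G_{\mathcal C}(X)$ if and only if $\int f_\tau\,d\beta_s\le1$ for all $\tau\in\mathcal C$, that is, $K(R)-\mathbb 1\in\mathcal N_\sigma$.*

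*Proof.* For $s\ne0$, the derivative of $\log G$ in direction $Z$ is

$$
s^{-1}\operatorname{tr}\big[\sigma^{-s/2}\omega\sigma^{-s/2}\,\mathrm d(\sigma^s)[Z]\big].
$$

The map $\mathrm d(\sigma^s)$ multiplies $P_\mu ZP_\nu$ by the divided difference

$$
\frac{\mu^s-\nu^s}{\mu-\nu}=s(\mu\nu)^{(s-1)/2}k_s(\log(\mu/\nu)).
$$

The derivative is therefore $\operatorname{tr}[RK(Z)]=\operatorname{tr}[K(R)Z]$. For $s=0$ the same follows from the divided differences of the logarithm. By concavity and homogeneity, $G(X|\tau)$ is at most the derivative of $G(X|\cdot)$ at $\sigma$ in direction $\tau$, which is (7). The last claim follows because $\operatorname{tr}[K(R)\sigma]=1$. ∎

### 4.2 The structure of spectral sets

We first extract an algebra from a linear space that is normalized by its own elements.

**Lemma 4.2 (Self-normalizing subspaces).** *Let $V\subseteq\mathcal B(\mathcal H)$ be a complex subspace with $vVv^{-1}\subseteq V$ for every invertible $v\in V$. Let $\sigma\in V$ be positive definite, and let $\mathcal A$ be the algebra generated by $W=\sigma^{-1}V$. Then $H_x\in W$ for all $H\in\mathcal A$ and all $x\ne0$.*

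*Proof.* The group $\Gamma=\{g:gVg^{-1}=V\}$ contains the invertible elements of $V$, and hence those of $W$. Consider the linear space $\mathfrak g=\{l:[l,V]\subseteq V\}$.

Let $g,w'\in W$ with $g$ invertible. For small $z$,

$$
\mathbb 1+zg^{-1}w'=g^{-1}(g+zw')\in\Gamma .
$$

Differentiating the conjugation at $z=0$ gives $g^{-1}w'\in\mathfrak g$. Now take $g=\mathbb 1-zw$ with $w\in W$ and expand in $z$. This shows $w^kw'\in\mathfrak g$ for all $k\ge0$. Using $k=1$, and polarizing $k=2$, we get

$$
w_1w_2\in\mathfrak g,\qquad(w_1w_2+w_2w_1)w_3\in\mathfrak g\qquad(w_i\in W). \tag{8}
$$

If $l\in\mathfrak g$ is homogeneous of frequency $x\ne0$, then $(e^{-x}-1)\sigma l=[l,\sigma]\in V$. Hence

$$
l\in\mathfrak g\text{ homogeneous of non-zero frequency}\quad\Longrightarrow\quad l\in W. \tag{9}
$$

Since $\sigma W\sigma^{-1}=W$, the space $W$ is spanned by homogeneous elements. It therefore suffices to show that a product $w_1\cdots w_n$ of homogeneous elements of $W$ lies in $W$ whenever its total frequency is non-zero. We use induction on $n$, the case $n=1$ being trivial.

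If the frequencies of two adjacent factors have non-zero sum, then their product lies in $W$ by (8) and (9), and the word can be shortened.

Otherwise the frequencies alternate as $x,-x,x,\dots$, with $x\ne0$ and $n\ge3$ odd. The product $w_1w_3$ has frequency $2x$, so it lies in $W$. Then $w_2(w_1w_3)\in\mathfrak g$ by (8), and

$$
w_1w_2w_3=(w_1w_2+w_2w_1)w_3-w_2(w_1w_3)\in\mathfrak g .
$$

This element has frequency $x$, so it lies in $W$ by (9). Again the word can be shortened. ∎

**Theorem 4.3 (Structure).** *For an admissible set $\mathcal C$, conditions 1 and 2 of Theorem A are each equivalent to*

$$
\operatorname{tr}[N\tau_x]=0\qquad\text{for all }\sigma\in\mathcal C_+,\ N\in\mathcal N_\sigma,\ \tau\in\mathcal C,\ x\ne0, \tag{N}
$$

*where frequencies refer to $\sigma$.*

*Proof.* **1 ⇒ 2.** Write $\sigma=\gamma a$ with $a\in\mathcal A$ positive definite. Since $\gamma$ commutes with $\mathcal C$, we have $\sigma^{it}\tau\sigma^{-it}=a^{it}\tau a^{-it}\in\mathcal C$.

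**2 ⇒ (N).** Fix $\sigma\in\mathcal C_+$ and $N\in\mathcal N_\sigma$. For $\eta\in\mathcal C_+$, the function $t\mapsto\operatorname{tr}[N\eta^{it}\sigma\eta^{-it}]$ is maximal at $0$, so $\operatorname{tr}(N[\log\eta,\sigma])=0$.

Take $\eta=(1-\varepsilon)\sigma+\varepsilon\tau$. Since $[\log\eta,\eta]=0$, we obtain $\operatorname{tr}(N[\log\eta,\tau])=0$. Letting $\varepsilon\to0$ gives $\operatorname{tr}(N[\log\sigma,\tau])=0$ for all $\tau\in\mathcal C$. Applied to $\sigma^{it}\tau\sigma^{-it}\in\mathcal C$, this says that $\sum_xe^{itx}\operatorname{tr}[N\tau_x]$ is constant in $t$, which is (N).

**(N) ⇒ 1.** We construct the algebra, show that its rotations are tangent to $\mathcal C$, and then integrate them.

*Step 1: the algebra.* Let $V$ be the complex span of $\mathcal C$. Its annihilator for the trace pairing is spanned by Hermitian operators, and these lie in every normal cone. So (N) gives $\tau_x\in V$ for $x\ne0$, and then also for $x=0$. Thus $\sigma V\sigma^{-1}=V$ for all $\sigma\in\mathcal C_+$.

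For fixed $y\in V$, the condition $v\,y\operatorname{adj}(v)\in V$ is polynomial in $v\in V$. It holds on the cone over $\mathcal C_+$, which has non-empty interior in the Hermitian part of $V$. Hence it holds on all of $V$, and Lemma 4.2 applies.

Let $\mathcal A$ be the algebra generated by $\sigma^{-1}V$, where $\sigma\in\mathcal C_+$. It is a unital $*$-algebra, because $(\sigma^{-1}V)^*=V\sigma^{-1}=\sigma^{-1}V$. It does not depend on $\sigma$, because for any $\eta\in\mathcal C_+$,

$$
\eta^{-1}V=(\sigma^{-1}\eta)^{-1}\sigma^{-1}V\subseteq\mathcal A,
$$

and the roles of $\sigma$ and $\eta$ can be exchanged.

*Step 2: tangency.* For $H\in\mathcal A$ we have $[H,\sigma]=\sum_{x\ne0}(e^{-x}-1)\sigma H_x$. By Lemma 4.2, each $\sigma H_x$ in this sum is an element of $V$ of frequency $x\neq 0$. Since (N) extends linearly from $\mathcal C$ to $V$,

$$
\operatorname{tr}(N[H,\sigma])=0\qquad(H\in\mathcal A,\ \sigma\in\mathcal C_+,\ N\in\mathcal N_\sigma). \tag{10}
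$$

*Step 3: invariance.* We argue as in Nagumo's invariance theorem. For $H=H^*\in\mathcal A$ and $\sigma\in\mathcal C_+$, put $\sigma_t=e^{itH}\sigma e^{-itH}$. Let $\pi_t$ be the point of $\mathcal C$ nearest to $\sigma_t$ in Hilbert–Schmidt norm, and let $Y_t=\sigma_t-\pi_t$. The squared distance to a closed convex set is differentiable, and $\phi(t)=\frac12\|Y_t\|_2^2$ satisfies

$$
\phi'(t)=i\operatorname{tr}(Y_t[H,\sigma_t])=i\operatorname{tr}(Y_t[H,\pi_t]).
$$

Since $Y_t-\operatorname{tr}[Y_t\pi_t]\mathbb 1\in\mathcal N_{\pi_t}$, equation (10) gives $\phi'(t)=0$ whenever $\pi_t>0$. By continuity, $\pi_t>0$ near every zero of $\phi$. The zero set of $\phi$ is thus open and closed, and it contains $0$. Hence $\sigma_t\in\mathcal C$ for all $t$. By density of $\mathcal C_+$, the set $\mathcal C$ is invariant under all unitaries of $\mathcal A$.

Finally, let $\gamma$ be the Haar average of some $\sigma\in\mathcal C_+$ over these unitaries. Then $\gamma\in\mathcal C_+$ commutes with $\mathcal A$, and $\mathcal C\subseteq\gamma(\gamma^{-1}V)\subseteq\gamma\mathcal A$. ∎

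Optimizers may be singular. A logarithmic barrier lets us avoid them.

**Lemma 4.4 (Almost optimal weights).** *Let $X>0$ and $\varepsilon>0$. The function $\log G(X|\sigma)+\varepsilon\log\det\sigma$ has a maximizer in $\mathcal C_+$. At any maximizer, $\int f_\tau\,d\beta_s\le1+\varepsilon d$ for all $\tau\in\mathcal C$. If $\mathcal C$ is spectral, each $f_\tau$ is moreover constant.*

*Proof.* By (7), $G(X|\cdot)$ is bounded on $\mathcal C_+$, so the barrier forces attainment. The first-order condition reads

$$
K(R)+\varepsilon\sigma^{-1}-(1+\varepsilon d)\mathbb 1\in\mathcal N_\sigma ,
$$

which gives the bound. If (N) holds, then (5) yields $k_s(x)\operatorname{tr}[R\tau_x]=0$ for $x\ne0$. Since $k_s>0$, the function $f_\tau$ is constant. ∎

### 4.3 Multiplicativity

**Theorem 4.5 (Multiplicativity).** *Fix allowed parameters $(s,p)$ with $|s|<1$. For an admissible set $\mathcal C$, the following are equivalent.*

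- *(a) $\mathcal C$ is spectral.*
- *(b) $G_{\mathcal C\boxtimes\mathcal D}(X\otimes Y)=G_{\mathcal C}(X)G_{\mathcal D}(Y)$ for all admissible $\mathcal D$ and all $X,Y>0$.*
- *(c) $G_{\mathcal C^{(n)}}(X^{\otimes n})=G_{\mathcal C}(X)^n$ for all $X>0$ and all $n$.*

*Proof.* **(a) ⇒ (b).** Product states give "$\ge$". For the reverse, take maximizers $\sigma\in\mathcal C_+$ and $\sigma'\in\mathcal D_+$ from Lemma 4.4, and let $d'$ be the dimension of the second system. For $\tau\in\mathcal C$ and $\eta\in\mathcal D$, the function $f_\tau$ is constant, so

$$
\int f_\tau f_\eta\,d\beta_s\le(1+\varepsilon d)(1+\varepsilon d').
$$

By linearity, the same bound holds for $\int f_\zeta\,d\beta_s$ for every $\zeta\in\mathcal C\boxtimes\mathcal D$. Apply (7) at $\sigma\otimes\sigma'$ and let $\varepsilon\to0$.

**(b) ⇒ (c)** follows by induction.

**(c) ⇒ (a).** We verify (N). Fix $\sigma\in\mathcal C_+$ and $N\in\mathcal N_\sigma$. Choose $\varepsilon>0$ such that $R=\mathbb 1+\varepsilon K^{-1}(N)>0$. Then $\operatorname{tr}[R\sigma]=1$, and by Lemma 4.1, $\sigma$ is optimal for the operator $X$ in (6).

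By (c), $\sigma^{\otimes n}$ is optimal for $X^{\otimes n}$. Testing against $\tau^{\otimes n}$ gives $\int f_\tau^n\,d\beta_s\le1$ for all $n$. The function $f_\tau$ is continuous and non-negative, and $\beta_s$ has full support, so $f_\tau\le1$ everywhere. This is the argument behind (2) in [14]. In our parametrization it says

$$
\operatorname{tr}[K^{-1}(N)\,\sigma^{it}\tau\sigma^{-it}]\le0\qquad(N\in\mathcal N_\sigma,\ \tau\in\mathcal C,\ t\in\mathbb R). \tag{11}
$$

Setting $t=0$ shows $K^{-1}(\mathcal N_\sigma)\subseteq\mathcal N_\sigma$. We may therefore apply (11) to $K^{-(m-1)}(N)$ and obtain

$$
\sum_xe^{itx}\,k_s(x)^{-m}\operatorname{tr}[N\tau_x]\le0\qquad(m\ge1,\ t\in\mathbb R).
$$

For a non-positive trigonometric polynomial, averaging over $t$ shows that no coefficient exceeds the constant term in modulus. Thus

$$
|\operatorname{tr}[N\tau_x]|\le k_s(x)^m\,|\operatorname{tr}[N\tau_0]| .
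$$

For $x\ne0$, the right side tends to zero as $m\to\infty$. This proves (N), and Theorem 4.3 gives (a). ∎

Together with (4), (F1) and (F2), this proves that conditions 1, 4 and 5 of Theorem A are equivalent.

**Remark 4.6 (Limits).** The orders $\alpha=1/2$ and $\alpha=\infty$ must be excluded, since there conditions 4 and 5 hold for every admissible set. At $\alpha=1/2$ we have $\beta_1=\delta_0$, so the proof of (b) does not need $f_\tau$ to be constant. At $\alpha=\infty$, duality gives
$$\exp\widetilde D_{\infty,\mathcal C}(\rho)=\max\{\operatorname{tr}[M\rho]:M\ge0,\ h_{\mathcal C}(M)\le1\},$$
and tensor products of feasible operators are feasible.

### 4.4 Interpolation

The converse statements rest on two tensor inequalities at the endpoint $(p,q)=(1,\infty)$. Fix an orthonormal basis for the transpose, and let $\mathcal E=\operatorname{conv}\{c\otimes c^T:c\in\mathcal C\}$. This set is admissible.

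**Lemma 4.7 (Endpoint estimates).** *For every admissible $\mathcal C$ and every $Z\in\mathcal B(\mathcal H)$,*

$$
\|Z^{\otimes n}\|^{\rm lr}_{\mathcal C^{(n)},1,\infty}\le\big(\|Z\|^{\rm lr}_{\mathcal C,1,\infty}\big)^n,\qquad\|Z\otimes Z^T\|_{\mathcal E,1,\infty}\le\|Z\|_{\mathcal C,1,\infty}^2 .
$$

*Proof.* Call $(P,Q)$ a *majorant* of $Z$ if $\left(\begin{smallmatrix}P&Z\\Z^*&Q\end{smallmatrix}\right)\ge0$. Then $Z=P^{1/2}CQ^{1/2}$ for a contraction $C$. So for $a,b>0$,

$$
\|a^{1/2}Zb^{1/2}\|_1\le\sqrt{\operatorname{tr}[aP]\operatorname{tr}[bQ]}\le\tfrac12(\operatorname{tr}[aP]+\operatorname{tr}[bQ]). \tag{12}
$$

With $Y=a^{1/2}Zb^{1/2}$, equality holds throughout for $P=a^{-1/2}|Y^*|a^{-1/2}$ and $Q=b^{-1/2}|Y|b^{-1/2}$.

The infimum of the right side over majorants is concave and non-negative in $(a,b)$. Its supremum is therefore unchanged if we admit singular $a,b\in\mathcal C$. Sion's minimax theorem now gives

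$$
\|Z\|^{\rm lr}_{\mathcal C,1,\infty}=\inf_{(P,Q)}\tfrac12\big(h_{\mathcal C}(P)+h_{\mathcal C}(Q)\big),\qquad\|Z\|_{\mathcal C,1,\infty}=\inf_{(P,Q)}\tfrac12h_{\mathcal C}(P+Q).
$$

Tensor products of majorants are majorants. By (12), the first norm in the lemma is thus at most $(h_{\mathcal C}(P)h_{\mathcal C}(Q))^{n/2}$. Likewise, $(P\otimes Q^T,Q\otimes P^T)$ is a majorant of $Z\otimes Z^T$, so

$$
\|Z\otimes Z^T\|_{\mathcal E,1,\infty}\le\tfrac12h_{\mathcal E}(P\otimes Q^T+Q\otimes P^T)=\max_{c\in\mathcal C}\operatorname{tr}[cP]\operatorname{tr}[cQ].
$$

The arithmetic–geometric mean inequality and the infimum over $(P,Q)$ finish both estimates. ∎

**Theorem 4.8 (Interpolation).** *Let $\mathcal C$ be admissible. The norms $\|\cdot\|^{\rm lr}_{\mathcal C,p,q}$ form an isometric complex interpolation scale if and only if $\mathcal C$ is spectral. The norms $\|\cdot\|_{\mathcal C,p,q}$ do so if and only if the elements of $\mathcal C$ commute.*

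*Proof.* Fix endpoints $(p_j,q_j)$ and $\theta$, and put $s_j=1/p_j-1/q_j$. Let $s(z)$ and $1/p(z)$ be the affine functions with values $s_j$ and $1/p_j$ at $z=j$. Write $s=s(\theta)$ and $p=p(\theta)$.

For any admissible set and either family, the intermediate norm is at most the interpolation norm. This follows by applying Schatten interpolation to $a^{s(z)/2}F(z)b^{s(z)/2}$, as in [20], with $a=b$ for the family (1). Only the reverse inequality is in question.

*Step 1: a candidate function.* If $s=0$, all norms involved are Schatten norms. So let $s>0$, and by density let $X$ be invertible. For $a,b\in\mathcal C_+$, take the polar decomposition $Y=a^{s/2}Xb^{s/2}=u|Y|$ and set

$$
L(a,b)=\tfrac2s\log\|Y\|_p,\qquad\omega=|Y^*|^p/\|Y\|_p^p,\qquad\hat\omega=|Y|^p/\|Y\|_p^p .
$$

With parameters $(s,p/2)$ we have

$$
L(a,b)=\log G(Xb^sX^*|a)=\log G(X^*a^sX|b).
$$

The states associated with these two expressions in Section 4.1 are $\omega$ and $\hat\omega$. Let $f$ and $\hat f$ be the corresponding functions, formed with the weights $a$ and $b$ respectively. Consider the bounded analytic function

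$$
F(z)=\|Y\|_p\;a^{-s(z)/2}\,\omega^{\frac1{2p(z)}}\,u\,\hat\omega^{\frac1{2p(z)}}\,b^{-s(z)/2},\qquad F(\theta)=X.
$$

For $0\le s'\le1/p'\le1$, $c\in\mathcal C_+$ and $t\in\mathbb R$, we have

$$
\big\|c^{s'/2}a^{-s'/2-it}\omega^{\frac1{2p'}}\big\|_{2p'}^2\le\Big(\int f_c(t+t')\,d\beta_{s'}(t')\Big)^{s'}. \tag{13}
$$

For $s'=0$ both sides equal $1$. Otherwise (13) is (7) at the point $a$, with parameters $(s',p')$, for the operator $a^{-s'/2}(a^{-it}\omega a^{it})^{1/p'}a^{-s'/2}$. The same estimate holds for $b,\hat\omega,\hat f$. Imaginary powers of $\omega$ and $\hat\omega$ are unitary, so Hölder's inequality gives

$$
\|c^{s_j/2}F(j+iy)\hat c^{\,s_j/2}\|_{p_j}\le\|Y\|_p\big(\sup f_c\cdot\sup\hat f_{\hat c}\big)^{s_j/2}\qquad(c,\hat c\in\mathcal C_+). \tag{14}
$$

*Step 2: sufficiency.* Let $\mathcal C$ be spectral. Choose $(a,b)$ maximizing $L(a,b)+\varepsilon\log\det a+\varepsilon\log\det b$. Lemma 4.4, applied in each variable, gives $f_c,\hat f_{\hat c}\le1+\varepsilon d$. By (14), $\|X\|_{[\theta]}\le(1+\varepsilon d)\|X\|^{\rm lr}_{\mathcal C,p,q}$.

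If the elements of $\mathcal C$ commute, choose $a=b$ maximizing $L(a,a)+\varepsilon\log\det a$. Then $f_c$ and $\hat f_c$ are constant, and the first-order condition gives $f_c+\hat f_c\le2+\varepsilon d$. By (14) with $\hat c=c$, the interpolation norm of the family (1) is at most $(1+\varepsilon d)\|X\|_{\mathcal C,p,q}$. In both cases, let $\varepsilon\to0$.

*Step 3: necessity for independent weights.* Fix $p\in(1,\infty)$, and interpolate between $(\infty,\infty)$ and $(1,\infty)$ at $\theta=s=1/p$. The first endpoint is the operator norm. If $F$ is a competitor for $X$, then $F^{\otimes n}$ is one for $X^{\otimes n}$. Lemma 4.7 therefore gives

$$
\|X^{\otimes n}\|^{\rm lr}_{\mathcal C^{(n)},p,\infty}\le\|X\|_{[\theta]}^n .
$$

If the family is a scale, the right side equals $(\|X\|^{\rm lr}_{\mathcal C,p,\infty})^n$. Restricting to $X>0$ gives condition (c) of Theorem 4.5 with parameters $(1/p,p)$. So $\mathcal C$ is spectral.

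*Step 4: necessity for equal weights.* Suppose the family (1) is a scale. The argument of Step 3 with $F\otimes F^T$ gives, for the transpose in any basis,

$$
\|X\otimes X^T\|_{\mathcal E,p,\infty}\le\|X\|_{\mathcal C,p,\infty}^2. \tag{15}
$$

Assume that some $\sigma\in\mathcal C_+$ and $\tau\in\mathcal C$ do not commute. Choose an eigenbasis of $\sigma$ whose first two eigenvalues satisfy $\mu_1\ne\mu_2$ and in which $\tau_{12}>0$. Set

$$
B=i(|1\rangle\langle2|-|2\rangle\langle1|),\qquad u=\mathbb 1-2|1\rangle\langle1|,\qquad\omega_\pm=\sigma^{1/2}(\mathbb 1\pm\tfrac12B)\sigma^{1/2},
$$

and let $X=\sigma^{-s/2}u\,\omega_-^{1/p}\sigma^{-s/2}$. Since $u\omega_-u=\omega_+=\omega_-^T$, we have $X^T=X$.

At $a=b=\sigma$, the data of Step 1 are $\|Y\|_p=1$, $\omega=\omega_+$ and $\hat\omega=\omega_-$. Hence $f_c+\hat f_c=2$ for every state $c$. Hölder's inequality and (13) give

$$
\|c^{s/2}Xc^{s/2}\|_p\le\Big(\int f_c\,d\beta_s\int\hat f_c\,d\beta_s\Big)^{s/2}\le1 .
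$$

Thus $\|X\|_{\mathcal C,p,\infty}=1$. By (15), the weight $\sigma\otimes\sigma$ is optimal for $X\otimes X$ in $\mathcal E$.

A direct computation gives $f_\tau=f_{\tau^T}=1+g$ and $\hat f_\tau=\hat f_{\tau^T}=1-g$, where $g(t)=\tau_{12}\sin(t\log(\mu_1/\mu_2))$. By Lemma 4.1, the derivative of $a\mapsto L(a,a)$ for $X\otimes X$, at $\sigma\otimes\sigma$ and towards $\tau\otimes\tau^T\in\mathcal E$, equals

$$
\int\big[(1+g)^2+(1-g)^2\big]\,d\beta_s-2=2\int g^2\,d\beta_s>0 .
$$

This contradicts optimality. By density of $\mathcal C_+$, all elements of $\mathcal C$ commute. ∎

Theorems 4.3, 4.5 and 4.8 together prove Theorem A.

**Remark 4.9 (Sets with interior).** If a spectral set has non-empty interior, then $\mathcal A=\mathcal B(\mathcal H)$, so the set is invariant under all unitaries. Hence a proper subset of $\mathcal S(\mathcal H)$ that has interior and contains a pure state is never spectral. This gives the last row of the table. The real states fail condition 2, as any non-degenerate diagonal $\sigma$ shows.

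## 5 Additivity of sandwiched Rényi resource measures

In this section $(s,p)=(\frac{1-\alpha}\alpha,\alpha)$ with $\alpha\in(1/2,\infty)$.

### 5.1 Weakly additive resource theories

*Proof of Theorem B.* Assume first that $\mathcal F_1$ is spectral and that the condition on support functions holds. For $\rho>0$, take $\sigma$ from Lemma 4.4. Then $h_{\mathcal F_1}(\sigma^{-it}R\sigma^{it})\le1+\varepsilon d$ for all $t$. So every $\eta\in\mathcal F_n$ satisfies

$$
f_\eta(t)=\operatorname{tr}\big[(\sigma^{-it}R\sigma^{it})^{\otimes n}\eta\big]\le(1+\varepsilon d)^n .
$$

Applying (7) at $\sigma^{\otimes n}$ and letting $\varepsilon\to0$ gives $G_{\mathcal F_n}(\rho^{\otimes n})\le G_{\mathcal F_1}(\rho)^n$. Product states give the reverse inequality.

Conversely, assume additivity. Since $\mathcal F_1^{(n)}\subseteq\mathcal F_n$, condition 4 of Theorem A holds for $\mathcal F_1$, which is therefore spectral.

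Given $M\ge0$ and $\varepsilon>0$, let $\sigma\in\mathcal F_1$ maximize $\operatorname{tr}[M\sigma]+\varepsilon\log\det\sigma$. Put

$$
\lambda=\operatorname{tr}[M\sigma]+\varepsilon d,\qquad R=(M+\varepsilon\sigma^{-1})/\lambda .
$$

Then $R-\mathbb 1\in\mathcal N_\sigma$. By (N), $f_\tau\equiv\operatorname{tr}[R\tau]\le1$ for all $\tau\in\mathcal F_1$. So $\sigma$ is optimal for the state $\rho$ proportional to (6).

By additivity, $\sigma^{\otimes nm}$ is optimal for $\rho^{\otimes nm}$ in $\mathcal F_{nm}$. Testing against $\eta^{\otimes m}$ with $\eta\in\mathcal F_n$ gives $\int f_\eta^m\,d\beta_s\le1$ for all $m$. Therefore $\operatorname{tr}[R^{\otimes n}\eta]=f_\eta(0)\le1$. Since $M\le\lambda R$,

$$
h_{\mathcal F_n}(M^{\otimes n})\le\lambda^n\le(h_{\mathcal F_1}(M)+\varepsilon d)^n .
$$

Let $\varepsilon\to0$. The reverse inequality again follows from product states. ∎

### 5.2 Generic violation on two copies

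*Proof of Theorem C.* The set of states satisfying (3) is open by (F1), and it is disjoint from $\mathcal C$.

*Step 1: parametrization.* Let

$$
\mathcal M=\{(\sigma,N):\sigma\in\mathcal C_+,\ 0\ne N\in\mathcal N_\sigma\}.
$$

On the relatively open subset of $\mathcal M$ where $R=\mathbb 1+K^{-1}(N)>0$, let $\varrho(\sigma,N)$ be the state proportional to (6). The map $K^{-1}$ is the real-analytic function $1/k_s$ applied to the self-adjoint map $[\log\sigma,\cdot\,]$. Hence $\varrho$ is the restriction of a smooth function.

By Lemma 4.1, $\sigma$ is optimal for $\varrho(\sigma,N)$. By (F2) and Lemma 4.1, every positive definite $\rho\notin\mathcal C$ is of this form. Indeed, $N=0$ would force $\rho=\sigma$, because $1/p-s=1$.

*Step 2: additivity forces an algebraic condition.* Call $(\sigma,N)\in\mathcal M$ *exceptional* if

$$
\operatorname{tr}[N\sigma\tau\sigma^{-1}]=0\qquad\text{for all }\tau\in\mathcal C\text{ with }\operatorname{tr}[N\tau]=0. \tag{16}
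$$

Suppose that (3) fails for $\rho=\varrho(\sigma,N)$, so that $\sigma\otimes\sigma$ is optimal for $\rho\otimes\rho$. For $\tau$ as in (16), equation (5) and Lemma 4.1 give

$$
\int f_\tau\,d\beta_s=1,\qquad\int f_\tau^2\,d\beta_s\le1 .
$$

Hence $f_\tau\equiv1$. By (5), $\operatorname{tr}[N\tau_x]=0$ for $x\ne0$. The same holds for $x=0$, because $\operatorname{tr}[N\tau]=0$. Summing with weights $e^x$ shows that $(\sigma,N)$ is exceptional.

*Step 3: non-exceptional pairs are dense.* Let $(\sigma,N)\in\mathcal M$. The non-constant functional $\operatorname{tr}[N\,\cdot\,]$ cannot attain its maximum $0$ at the interior point $\mathbb 1/d$, so $\operatorname{tr}N<0$.

Write $\sigma=\sum_iq_i|\psi_i\rangle\langle\psi_i|$ with $q_i>0$ and pure states from $\mathcal C$. Each of them satisfies $\langle\psi_i|N|\psi_i\rangle=0$. Moreover,

$$
\sum_iq_i\langle\psi_i|\sigma^{-1}N|\psi_i\rangle=\operatorname{tr}N\ne0 .
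$$

So one of these vectors, say $\psi$, has $\langle\psi|\sigma^{-1}N|\psi\rangle\ne0$.

For $\lambda\ge0$ put $\sigma_\lambda=(\sigma+\lambda|\psi\rangle\langle\psi|)/(1+\lambda)$. Then $(\sigma_\lambda,N)\in\mathcal M$, and the Sherman–Morrison formula gives

$$
\operatorname{tr}\big[N\sigma_\lambda|\psi\rangle\langle\psi|\sigma_\lambda^{-1}\big]=\frac{\langle\psi|\sigma^{-1}N\sigma|\psi\rangle+\lambda\langle\psi|\sigma^{-1}N|\psi\rangle}{1+\lambda\langle\psi|\sigma^{-1}|\psi\rangle}. \tag{17}
$$

This vanishes for at most one $\lambda$. Hence the non-exceptional pairs are dense in $\mathcal M$. By Steps 1 and 2, the states satisfying (3) are dense in $\mathcal S(\mathcal H)\setminus\mathcal C$.

*Step 4: measure.* Let $\pi:\mathbb H\to\mathcal C$ be the nearest-point projection, which is $1$-Lipschitz. The map

$$
(\sigma,N)\mapsto\sigma+N-\tfrac{\operatorname{tr}N}{d}\mathbb 1
$$

is a homeomorphism from $\mathcal M$ onto the open set $\{Z\in\mathbb H\setminus\mathcal C:\pi(Z)>0\}$. Its inverse is the locally Lipschitz map

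$$
\Theta(Z)=\big(\pi(Z),\ Z-\pi(Z)-\operatorname{tr}[\pi(Z)(Z-\pi(Z))]\mathbb 1\big).
$$

If $\mathcal C$ is semialgebraic, then so is the image $E$ of the exceptional pairs, by (16) and the Tarski–Seidenberg theorem. By Step 3, $E$ has empty interior. Being semialgebraic, it is therefore a null set.

The map $\varrho\circ\Theta$ is locally Lipschitz from an open subset of $\mathbb H$ to $\mathbb H$, so it sends null sets to null sets. By Steps 1 and 2, the image of $E$ contains every positive definite $\rho\notin\mathcal C$ for which (3) fails. The singular states form a null set as well. ∎

### 5.3 Application: entanglement and magic

**Corollary 5.1 (Separable states and stabilizer mixtures).** *Fix $\alpha\in(1/2,\infty)$ and $d_A,d_B\ge2$. Almost every entangled state $\rho_{AB}$ satisfies*

$$
\widetilde D_{\alpha,\mathrm{SEP}(AA':BB')}(\rho\otimes\rho)<2\widetilde D_{\alpha,\mathrm{SEP}(A:B)}(\rho).
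$$

*The corresponding statement holds for the distance to the stabilizer polytope on any number of qubits.*

*Proof.* Both sets are convex hulls of compact semialgebraic sets of pure states. They are semialgebraic by the theorems of Carathéodory and Tarski–Seidenberg.

Each generating pure state belongs to an orthonormal basis of generating states. So a linear functional that is maximized on the set at $\mathbb 1/d$ is constant on all generators. The generators span $\mathcal B(\mathcal H)$, so such a functional is constant on $\mathbb H$. Thus $\mathbb 1/d$ is an interior point.

Theorem C now applies, and in both theories the two-copy free set contains $\mathcal C^{(2)}$. ∎

For magic on a single qubit at $\alpha=1$, non-additivity is studied in [12, 13], and we claim no novelty in that case.

**Example 5.2 (Two qubits).** Let $\mathbb F$ be the swap and $\sigma_0=(2\mathbb 1-\mathbb F)/6$. This Werner state is separable and has $-\mathbb F$ in its normal cone. For $N=-\varepsilon\mathbb F$ and $\psi=|01\rangle$, the numerator in (17) equals $-2\varepsilon\lambda$. Take any $\lambda>0$, and any $\varepsilon>0$ for which

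$$
\rho=\sigma_\lambda-\varepsilon\int_0^1\sigma_\lambda^r\,\mathbb F\,\sigma_\lambda^{1-r}\,dr,\qquad\sigma_\lambda=\frac{\sigma_0+\lambda|01\rangle\langle01|}{1+\lambda},
$$

is positive definite. Then $\rho=\varrho(\sigma_\lambda,N)$ at $\alpha=1$, so its relative entropy of entanglement is strictly subadditive on two copies.

## 6 Discussion

The continuity bounds of [1] hold for all admissible sets, whereas isometric interpolation and additivity for all states force a subalgebra to be present. For entanglement and magic, the failure of additivity needs no quantum correlations between the copies. Mixtures of products of single-copy free states already give a strict improvement for almost every state outside the free set.

Our results are qualitative. The proof of Theorem A uses arbitrarily many copies and does not bound the number needed for a given non-spectral set. Theorem C gives no uniform lower bound on the violation. It would be useful to know whether a set that is almost additive must be close to a spectral one.

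We have also assumed normalization and convexity throughout. The Rains set contains subnormalized operators and is not covered. The product states, which define the Rényi mutual information in [1], satisfy condition 2 of Theorem A but are not convex. We leave the classification in these two settings open.

## References

1. A. Bluhm, Á. Capel, P. Gondolf, T. Möbus. Unified framework for continuity of sandwiched Rényi divergences. arXiv:2308.12425.
2. G. Pisier. Non-commutative vector valued $L_p$-spaces and completely $p$-summing maps. *Astérisque* 247, 1998.
3. M. Junge, J. Parcet. Theory of amalgamated $L_p$ spaces in noncommutative probability. arXiv:math/0511406.
4. S. Beigi, M. M. Goodarzi. Operator-valued Schatten spaces and quantum entropies. arXiv:2207.06693.
5. H. Zhu, M. Hayashi, L. Chen. Coherence and entanglement measures based on Rényi relative entropies. *J. Phys. A* 50:475303, 2017.
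6. M. Hayashi, M. Tomamichel. Correlation detection and an operational interpretation of the Rényi mutual information. *J. Math. Phys.* 57:102201, 2016.
7. A. Miranowicz, S. Ishizaka. Closed formula for the relative entropy of entanglement. arXiv:0805.3134.
8. R. Rubboli, M. Tomamichel. New additivity properties of the relative entropy of entanglement and its generalizations. arXiv:2211.12804.
9. K. G. H. Vollbrecht, R. F. Werner. Entanglement measures under symmetry. *Phys. Rev. A* 64:062307, 2001.
10. X. Wang, R. Duan. Nonadditivity of Rains' bound for distillable entanglement. *Phys. Rev. A* 95:062322, 2017.
11. H. Zhu, L. Chen, M. Hayashi. Additivity and non-additivity of multipartite entanglement measures. *New J. Phys.* 12:083002, 2010.
12. R. Rubboli, R. Takagi, M. Tomamichel. Mixed-state additivity properties of magic monotones based on quantum relative entropies for single-qubit states and beyond. arXiv:2307.08258.
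13. C. Deckers, J. Neumann, H. Kampermann, D. Bruß. The relative entropy of magic and its nonadditivity. arXiv:2605.22392.
14. S. Beigi, R. Rubboli, M. Tomamichel. Additivity of quantum relative entropies as a single-copy criterion. arXiv:2507.05696.
15. K. Fang, H. Fawzi, O. Fawzi. Generalized quantum asymptotic equipartition. arXiv:2411.04035.
16. S. Friedland, G. Gour. An explicit expression for the relative entropy of entanglement in all dimensions. *J. Math. Phys.* 52:052201, 2011.
17. M. Koashi, N. Imoto. Operations that do not disturb partially known quantum states. *Phys. Rev. A* 66:022318, 2002.
18. E. A. Carlen, E. H. Lieb. A Minkowski type trace inequality and strong subadditivity of quantum entropy II: convexity and concavity. *Lett. Math. Phys.* 83:107–126, 2008.
19. D. Sutter, M. Berta, M. Tomamichel. Multivariate trace inequalities. *Commun. Math. Phys.* 352:37–58, 2017.
20. S. Beigi. Sandwiched Rényi divergence satisfies data processing inequality. *J. Math. Phys.* 54:122202, 2013.
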